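# Optimal data harmonization in the integrated partially linear model when batch effects are confounded with composition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In multi-centre studies a nonlinear predictor is often measured in many small batches, each with its own measurement distortion and its own composition of subjects. We determine how accurately the curve in a partially linear model can be recovered from $B$ batches of size $m$ when both are unknown. We assume that the true predictor has sufficiently smooth batch-specific densities on a common known interval. We also assume that a positive fraction of these densities is bounded away from zero at both endpoints and at the point of interest. Under these and standard regression conditions, three subjects per batch are necessary and sufficient for uniformly consistent estimation under additive batch effects. Five are necessary and sufficient under location–scale batch effects, and no batch size suffices under quadratic ones. For a curve of Hölder smoothness $s\ge1$ and $N=Bm$, the minimax squared error at an interior point has exact order
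$$N^{-\frac{2s}{2s+1}}+\{Nm^2\log(e+N/m^{2s+1})\}^{-\frac{2s}{2s+3}}\qquad\text{and}\qquad N^{-\frac{2s}{2s+1}}+(Nm^4)^{-\frac{2s}{2s+5}}$$
in the first two cases, for all $B$ and all sufficient $m$. In both cases batch effects leave the classical rate unchanged exactly when $m\gtrsim N^{1/(2s+1)}$.

**KEYWORDS** Multi-centre study; data harmonization; partially linear model; batch effects; composition heterogeneity; incidental parameters; minimax rate

## 1. Introduction

A multi-centre study aims to estimate a relationship that holds beyond any one laboratory or cohort. Yang and Shao [1] identified two obstacles when that relationship is nonlinear. The predictor may be recorded with batch effects, and its true distribution may differ between groups. Their integrated partially linear model (IPLM) accommodates both, together with measurement error in the linear predictors. In their analysis, however, the batch effect has a known form with finitely many parameters and is estimated by least squares from the distorted readings. This leaves three difficulties.

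The first is confounding. If one batch has higher readings than another, either its instrument reads high or its subjects have higher true values. A least-squares adjustment attributes the whole difference to the instrument. Confounding of batch with biology is a recognized weakness of batch correction [2,3]. For example, a plate-by-plate normalization of plasma amyloid in Alzheimer's disease research had to assume negligible biological variation between plates [4].

Another difficulty is that batches are often small and numerous. Every plate or assay run brings new parameters, as in the Neyman–Scott problem [5]. When batch sizes are bounded, these parameters cannot be estimated consistently.

A further difficulty is the form of the distortion. The IPLM uses additive effects, whereas the widely used ComBat method [6] uses location–scale effects. One would like to know how general a distortion can be removed, and at what cost.

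Existing theory treats these difficulties separately. Cao and Ma [7] obtain optimal rates of batch correction in a Gaussian mixture with a fixed number of large batches. Zhou et al. [8] test whether pooling improves a linear regression once shifts have been corrected. Nonparametric errors-in-variables regression typically uses a known error law [9], replicates [10] or serial structure in a panel [11]. In shifted-curve models [12,13], each curve is observed continuously or on a fixed grid. We know of no earlier identification threshold or minimax rate for many small batches with unknown distortions and unknown compositions.

We obtain both. The main assumptions are that the composition densities are smooth on a common interval, and that a positive fraction of them does not vanish at its ends or at the target point. Bounded support and a density bounded away from zero are also assumed in [1]. Let $d$ be the number of parameters in each batch effect. For additive ($d=1$) and location–scale ($d=2$) effects, the smallest usable batch size is $2d+1$. From that size on we find the exact pointwise minimax rate, which is the same as if all compositions were known and uniform. For polynomial effects with $d\ge3$, the curve is not identified.

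Our estimator does not correct individual readings. It uses signed weights that are invariant to the batch effect and whose expectation reproduces an ordinary kernel smoother. Several ingredients have precedents:

- Information from the edge of a support underlies identification at infinity [14] and exponential deconvolution [15].
- Removing incidental parameters by moment identities is the principle of functional differencing [16].
- The logarithm for $d=1$ resembles the one in interval censoring, case 2 [17].
- Bandwidths are combined in the manner of Smolyak [18].
- The correction for errors in the linear predictors is that of [19].

Section 2 gives the model and the estimator. Section 3 states the theorems, Section 4 gives two analytic examples, and Section 5 summarizes. All proofs are in the Appendix.

## 2. Models

For subject $i=1,\dots,m$ in batch $b=1,\dots,B$, let
$$
\begin{aligned}
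Y_{bi}&=X_{bi}^{\mathrm T}\beta+f(W_{bi})+\epsilon_{bi},\\
Z_{bi}&=X_{bi}+U_{bi},\\
V_{bi}&=W_{bi}+g_b(W_{bi}).
\end{aligned}\tag{1}
$$
We observe $(Y_{bi},Z_{bi},V_{bi})$ and the batch labels, and put $N=Bm$. The dimension of $X$ is fixed and may be zero. The predictor $W_{bi}$ has an unknown density $p_b$ on $[0,1]$, which we call the composition of batch $b$.

The batch effect $g_b$ is an unknown polynomial of degree less than $d$ such that $w+g_b(w)$ is strictly increasing on $[0,1]$. Its size and its relation to $p_b$ are unrestricted. For $d=2$, taking the interval to be $[0,1]$ only fixes the units of $W$. For $d=1$, it fixes the origin and treats the length as known.

Model (1) describes one centre of the IPLM, or several centres that share $\beta$ and $f$. Centres with their own coefficients and curves can be treated one at a time.

### 2.1. Estimating equations

Fix a target $x\in[0,1]$. We describe the estimator for $x\ge1/2$. For $x<1/2$, replace $(V,W,x)$ by $(-V,1-W,1-x)$. The constants $s,t,M$ and the covariance $\Sigma$ of $U$ are specified in Section 3.

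Write $\tilde Z=(1,Z^{\mathrm T})^{\mathrm T}$ and $\tilde\Sigma=\operatorname{diag}(0,\Sigma)$. With the weights $c_{bi}$ defined below, set
$$
\hat A=\frac1B\sum_{b,i}c_{bi}(\tilde Z_{bi}\tilde Z_{bi}^{\mathrm T}-\tilde\Sigma),\qquad
\hat y=\frac1B\sum_{b,i}c_{bi}\tilde Z_{bi}Y_{bi}.\tag{2}
$$
The estimator $(\hat f(x),\hat\beta^{\mathrm T})^{\mathrm T}$ is the projection of $\hat A^{-1}\hat y$ on the centred ball of radius $2M$. It is zero if $\hat A$ is singular.

Choose $K\in C_c^\infty(1/8,1/4)$ with $\int K=1$ and $\int v^jK(v)\,dv=0$ for $1\le j\le\lceil t\rceil$. Put $K_h(v)=K(v/h)/h$, and write $(n)_k=n(n-1)\cdots(n-k+1)$. The weights depend on a bandwidth $0<h\le1/m$. They are computed within each batch, so we drop the index $b$.

### 2.2. Additive batch effects

Let $d=1$ and $m\ge3$. For distinct $i,j,k$, put
$$v_{ij}=1-(V_j-V_i),\qquad z_{jk}=1-(V_j-V_k).$$
Then $W_k\in[z_{jk}-v_{ij},z_{jk}]$ whatever the batch effect. A pair whose readings differ by almost the whole range therefore locates a third subject accurately. Define
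$$
\bar h=\min\{1/m,h^{s/(s+1)}\},\quad L=1+\lfloor\log_2(\bar h/h)\rfloor,\quad
\eta=\frac1L\sum_{l=0}^{L-1}K_{2^lh},\quad \varphi=K_h(x-\cdot).
$$
The weights are
$$
c_k=-\frac1{(m)_3}\sum_{i,j}\{\varphi'(z_{jk})\eta(v_{ij})+\varphi(z_{jk})\eta'(v_{ij})\},\tag{3}
$$
where the sum is over distinct $i,j$ different from $k$.

### 2.3. Location–scale batch effects

Let $d=2$ and $m\ge5$. The spread of a batch no longer locates its subjects. We use near ties with the smallest and largest readings instead. Put
$$u_i=\frac{V_i-\min_jV_j}{\max_jV_j-\min_jV_j},$$
and call a subject *interior* if $0<u_i<1$. For arbitrary marks $\xi_1,\dots,\xi_m$, let
$$
S[\chi_0;\chi_1,\dots,\chi_k]=\frac1{(m)_5}\sum\xi_{i_0}\prod_{j=0}^k\chi_j(u_{i_j}),
$$
where the sum is over distinct interior $i_0,\dots,i_k$. For $\varphi\in C_c^\infty(0,1)$, define
$$
\varphi_{11}=\varphi,\qquad \varphi_{10}=4\varphi-u\varphi',\qquad \varphi_{01}=4\varphi+(1-u)\varphi',
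$$
$$
\varphi_{00}=12\varphi+3(1-2u)\varphi'-u(1-u)\varphi''.
$$
For $0<\tau\le1/m$, let $\alpha=K_\tau$ and $\gamma=K_\tau(1-\cdot)$, and set
$$
\begin{aligned}
T_\tau[\varphi]={}&S[\varphi_{00};\alpha,\gamma]\\
&+2S[\varphi_{10};\alpha',\gamma]+S[\varphi_{10};\alpha,\alpha,\gamma]\\
&-2S[\varphi_{01};\alpha,\gamma']+S[\varphi_{01};\alpha,\gamma,\gamma]\\
&-4S[\varphi_{11};\alpha',\gamma']+2S[\varphi_{11};\alpha',\gamma,\gamma]-2S[\varphi_{11};\alpha,\alpha,\gamma']+S[\varphi_{11};\alpha,\alpha,\gamma,\gamma].
\end{aligned}\tag{4}
$$

Let $\nu$ be the midpoint of the interval $(6/5,(t-2)/s)$. Put $h_l=2^{\nu l}h$ and $\tau_l=2^{-l}/m$, and let $L$ be the largest $l$ with $h_l\le1/m$. The weights are the coefficients of the marks in
$$
\sum_ic_i\xi_i=\sum_{l=0}^L(T_{\tau_l}-T_{\tau_{l-1}})[K_{h_l}(x-\cdot)],\tag{5}
$$
where $T_{\tau_{-1}}$ is read as zero.

### 2.4. Choice of bandwidth

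Put $\kappa=N/m^{2s+1}$. If $\kappa\ge1$, take
$$
h=\{Nm^2\log(e+\kappa)\}^{-1/(2s+3)}\quad(d=1),\qquad h=(Nm^4)^{-1/(2s+5)}\quad(d=2).\tag{6}
$$
In both cases $mh\le1$.

If $\kappa<1$, put $m'=\max\{2d+1,\lfloor N^{1/(2s+1)}\rfloor\}$. Split each batch into $\lfloor m/m'\rfloor$ batches of size $m'$, discard the remaining subjects, and take $h=1/m'$.

## 3. Asymptotic properties

Write $\|\cdot\|_\sigma$ for the Hölder norm of order $\sigma$. It controls $\lceil\sigma\rceil-1$ derivatives and the Hölder constant, with exponent $\sigma-\lceil\sigma\rceil+1$, of the last one. Let
$$\tilde X=(1,X^{\mathrm T})^{\mathrm T},\qquad \Gamma_b(w)=E_b(\tilde X\tilde X^{\mathrm T}\mid W=w).$$
Fix $s\ge1$, $t$ and $M\ge1$.

**Assumption 3.1:** The vectors $(W,X,U,\epsilon)$ are independent across subjects and identically distributed within each batch. In every batch,
$$E_b(\epsilon\mid W,X,U)=0,\qquad E_b(U\mid W,X)=0,\qquad E_b(UU^{\mathrm T}\mid W,X)=\Sigma,$$
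with $\Sigma$ known. Also $E_b(\epsilon^2\mid W,X,U)\le M$ and $E_b(|X|^4+|U|^4\mid W)\le M$.

**Assumption 3.2:** $|\beta|\le M$, $\|f\|_s\le M$, and every entry of every $\Gamma_b$ has $\|\cdot\|_s$-norm at most $M$.

**Assumption 3.3:** $\|p_b\|_t\le M$ on $[0,1]$, where $t\ge s+1$ if $d=1$ and $t>2+6s/5$ if $d\ge2$.

**Assumption 3.4:** The smallest eigenvalue of $B^{-1}\sum_bp_b(0)^2p_b(1)^2p_b(x)\Gamma_b(x)$ is at least $1/M$.

Assumptions 3.1 and 3.2 are usual regression conditions, and they let the laws of $X$ and $\epsilon$ vary between batches. Assumption 3.3 requires each composition to be smooth but does not relate compositions to one another. Assumption 3.4 is an overlap condition. It asks that a positive fraction of the batches have appreciable density at $0$, $x$ and $1$, and it excludes collinearity. We need not know which batches these are.

Let $R_d(B,m)=\inf_{\check f}\sup E\{\check f(x)-f(x)\}^2$, where the supremum is over all models (1) satisfying Assumptions 3.1–3.4. Define
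$$
\begin{aligned}
\rho_1(B,m)&=N^{-\frac{2s}{2s+1}}+\{Nm^2\log(e+N/m^{2s+1})\}^{-\frac{2s}{2s+3}},\\
\rho_2(B,m)&=N^{-\frac{2s}{2s+1}}+(Nm^4)^{-\frac{2s}{2s+5}}.
\end{aligned}
$$

**Theorem 3.1:** *Let $d\in\{1,2\}$, $m\ge2d+1$, $B\ge1$ and $x\in[0,1]$. Under Assumptions 3.1–3.4,*
$$E\{\hat f(x)-f(x)\}^2+E|\hat\beta-\beta|^2\le C\rho_d(B,m),$$
*where $C$ depends only on $s,t,M$ and the dimension of $X$.*

Thus the curve is estimable at a polynomial rate even when the batch size stays fixed. If Assumption 3.4 holds at every $x$, the same bound holds for the integrated squared error of $\hat f$. The bound for $\beta$ is a by-product, and we do not claim that it is optimal.

In the remaining results, $x\in(0,1)$ and $M\ge M_0$. The constant $M_0$ depends only on $x,s,t,\Sigma$ and the dimension of $X$.

**Theorem 3.2:** *Let $d\in\{1,2\}$. There is $c>0$ such that $R_d(B,m)\ge c\rho_d(B,m)$ for all $B\ge1$ and $m\ge2d+1$. The bound holds even if it is known that $\beta=0$, that every $p_b$ is uniform and that the errors are standard normal.*

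Theorems 3.1 and 3.2 give $R_d\asymp\rho_d$. They also show that, once $m\ge2d+1$, unknown and unequal compositions satisfying our assumptions cost only a constant factor.

**Corollary 3.1:** *For $d\in\{1,2\}$ and any sequence of designs with $m\ge2d+1$, we have $R_d(B,m)=O(N^{-2s/(2s+1)})$ if and only if $B=O(m^{2s})$, that is, $m\gtrsim N^{1/(2s+1)}$.*

The next theorem shows that the batch sizes three and five cannot be lowered.

**Theorem 3.3:** *If $d\in\{1,2\}$ and $m\le2d$, then $\liminf_{B\to\infty}R_d(B,m)\ge1/4$. This holds even with $\beta=0$ and standard normal errors.*

The proof constructs two curves and two populations of batches that give exactly the same law to everything invariant under batch effects. Its compositions vanish on parts of $[0,1]$, as Assumption 3.4 permits.

The last theorem is elementary. It shows that location–scale effects are the most general polynomial effects that can be removed.

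**Theorem 3.4:** *If $d\ge3$, then $R_d(B,m)\ge x^2(1-x)^2/16$ for all $B$ and $m$.*

## 4. Illustrative examples

*Least-squares adjustment under confounding.* Take $f(w)=w^2$, additive batch effects and no linear predictors. Let half of the batches have density $1/2+w$ and the other half $3/2-w$. Their true means are $7/12$ and $5/12$.

As $m\to\infty$, recentring every batch at $1/2$ produces $W-1/12$ in the first half and $W+1/12$ in the second. The regression of $Y$ on this adjusted reading, evaluated at $1/2$, is
$$\tfrac12\{f(7/12)+f(5/12)\}=f(1/2)+1/144.$$
The bias persists however large the batches are. Theorem 3.1 applies to this example with three subjects per batch.

*A twice differentiable curve.* For $s=2$, Assumption 3.3 requires $t\ge3$ when $d=1$ and $t>4.4$ when $d=2$. The theorems then give the following.

| Batch effect | Smallest usable $m$ | Squared error for fixed usable $m$ | Rate $N^{-4/5}$ attainable |
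|---|---|---|---|
| Additive | 3 | $(N\log N)^{-4/7}$ | iff $m\gtrsim N^{1/5}$ |
| Location–scale | 5 | $N^{-4/9}$ | iff $m\gtrsim N^{1/5}$ |
| Quadratic | none | bounded away from 0 | never |

## 5. Summary

We have studied the IPLM when every batch has its own unknown distortion and composition. Under smoothness and overlap at the ends of a common interval, additive and location–scale effects can be removed with three and five subjects per batch respectively, and not with fewer. We obtained the exact pointwise minimax rates and the batch size at which harmonization becomes free in rate.

The endpoint condition is substantive. It is most natural for predictors with hard limits, and our rates do not cover densities that fade out at the ends. We have treated equal batch sizes, known smoothness and a fixed number of linear predictors. We have not determined the least smoothness needed of the compositions, or whether densities bounded below everywhere would allow smaller batches.

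## Appendix: Technical proofs

Constants never depend on $B,m,h$ or $\tau$. By Taylor's formula, if $0<\sigma\le t$ and $\psi$ is defined on an interval containing $[0,h/4]$, then
$$\Big|\int K_h\psi-\psi(0)\Big|\le Ch^\sigma\|\psi\|_\sigma.\tag{A1}$$
Put $\ell_1(h)=\log\{e/(mh)\}$ and $\ell_2(h)=1$. When $\kappa\ge1$, the bandwidth (6) satisfies $\ell_1(h)\asymp\log(e+\kappa)$ for $d=1$. Hence, for both values of $d$,
$$B(mh)^{2d+1}\ell_d(h)\,h^{2s}\asymp1,\qquad h^{2s}\asymp\rho_d(B,m).\tag{A2}$$

**Lemma A.1:** *Suppose that random points $u_i\in[0,1]$ satisfy*
$$E\sum\Phi(u_{i_1},\dots,u_{i_n})\le(Mm)^n\int\Phi$$
*for all $n$ and all $\Phi\ge0$, with sums over distinct indices. Let $k\le5$, and let $\Phi$ vanish outside $I^k$, where $I$ has measure at most $3/m$. Then*
$$E\Big(\sum|\Phi(u_{i_1},\dots,u_{i_k})|\Big)^2\le Cm^k\int\Phi^2.$$

**Proof:** Let $n$ be the number of points in $I$. By Cauchy–Schwarz, $(\sum|\Phi|)^2\le n^k\sum\Phi^2$. For $n\ge k$ we have $n^k\le C\sum_{j=0}^k(n-k)_j$. The factor $(n-k)_j$ counts the extensions of a $k$-tuple in $I$ by $j$ further points of $I$. The expectation is therefore at most
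$$C\sum_{j=0}^k(Mm)^{k+j}(3/m)^j\int\Phi^2.\qquad■$$

We always apply this with $I=[0,1/m]\cup[x-1/m,x]\cup[1-1/m,1]$.

**Lemma A.2:** *Let $d\in\{1,2\}$, $m\ge2d+1$, $x\ge1/2$ and $0<h\le1/m$. Consider one batch whose density $p$ satisfies Assumption 3.3. The weights $c_i$ depend only on $W_1,\dots,W_m$. Let $(W_i,\xi_i)$ be independent and identically distributed, with $q(w)=p(w)E(\xi\mid W=w)$ satisfying $\|q\|_s<\infty$. Then*
$$
\Big|E\sum_ic_i\xi_i-\{p(0)p(1)\}^dq(x)\Big|\le Ch^s\|q\|_s,\qquad
E\Big(\sum_i|c_i|\Big)^2\le\frac{C}{(mh)^{2d+1}\ell_d(h)}.
$$

**Proof for $d=1$:** Write $a=W_i$, $y=1-W_j$ and $w=W_k$. Then $v_{ij}=a+y$ and $z_{jk}=w+y$, so the batch effect cancels. The summand of (3), including its sign, is
$$\Phi=-\partial_y\{\varphi(w+y)\eta(a+y)\}.$$
Integrate $\Phi\,p(a)p(1-y)q(w)$ over the unit cube, by parts in $y$. This gives
$$
E\sum_kc_k\xi_k=p(1)\int\eta p\int\varphi q-\iint\varphi(z)\eta(v)J_z(v)\,dv\,dz,
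$$
where
$$
J_z(v)=\int_0^vp(v-y)\,p'(1-y)\,q(z-y)\,dy .
$$
On the supports of the kernels $z>1/4>v$, so all arguments lie in $[0,1]$.

Put $F_z(y)=p'(1-y)q(z-y)$, so that $\|F_z\|_s\le C\|q\|_s$ on $[0,1/4]$. Then $J_z(0)=0$ and
$$J_z'(v)=p(0)F_z(v)+\int_0^vp'(v-y)F_z(y)\,dy.$$
Since $\|p'\|_s\le C$, repeated differentiation in the same way gives $\|J_z\|_{s+1}\le C\|q\|_s$. By (A1),
$$\int\eta J_z=O(\bar h^{s+1}\|q\|_s),\qquad \int\eta p=p(0)+O(\bar h^{s+1}),\qquad\int\varphi q=q(x)+O(h^s\|q\|_s).$$
The bias bound follows because $\bar h^{s+1}\le h^s$.

The kernels forming $\eta$ have disjoint supports. Hence $\int v\,\eta(v)^2dv\le C/L$ and $\int v\,\eta'(v)^2dv\le C/(hL)^2$. Therefore
$$
\int\Phi^2\le2\iint\{\varphi'(z)^2\eta(v)^2+\varphi(z)^2\eta'(v)^2\}\,v\,dv\,dz\le\frac C{h^3L}.
$$
As a function of $(W_i,W_j,W_k)$, $\Phi$ vanishes outside $I^3$. Lemma A.1, applied to the $W_i$, gives $E(\sum|c_k|)^2\le C(mh)^{-3}/L$. Finally $\bar h/h\ge(mh)^{-1/(s+1)}$, so $L\ge c\,\ell_1(h)$. ■

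**Proof for $d=2$:** Let $a=\min_iW_i$, $z=\max_iW_i$ and $r=z-a$. Then $u_i=(W_i-a)/r$, so the batch effect again cancels. Double integrals below are over $0<a<z<1$. Put
$$\Delta=\int_a^zp,\qquad Q[\chi]=\int_0^1\chi(u)q(a+ru)\,du,\qquad D_a=-\partial_a,\qquad D_z=\partial_z .$$
Let $\Lambda_n=(m-5)_n\Delta^{m-5-n}$, read as zero if $n>m-5$. Then
$$0\le\Lambda_n\le m^n,\qquad D_a\Lambda_n=p(a)\Lambda_{n+1},\qquad D_z\Lambda_n=p(z)\Lambda_{n+1}.$$

*Step 1: the expectation of (4).* Choose the two extreme subjects and $k+1$ interior ones, and require all the others to lie in $(a,z)$. For $k=2,3,4$ this gives
$$
ES[\chi_0;\chi_1,\dots,\chi_k]=\iint p(a)p(z)\Lambda_{k-2}\,rQ[\chi_0]\prod_{j=1}^k\Big\{r\int\chi_j(v)p(a+rv)\,dv\Big\}\,da\,dz.\tag{A3}
$$
Define
$$p_L=\int K_\tau(v)p(a+rv)\,dv,\qquad p_R=\int K_\tau(v)p(z-rv)\,dv,$$
and define $\dot p_L,\dot p_R$ in the same way with $p'$ in place of $p$. For $\chi_j=\alpha,\alpha',\gamma,\gamma'$, the factor in braces equals $rp_L$, $-r^2\dot p_L$, $rp_R$, $-r^2\dot p_R$ respectively. Hence
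$$ET_\tau[\varphi]=\sum_{i,j\in\{0,1\}}\iint P_{ij}\,r^{3+i+j}Q[\varphi_{ij}],\tag{A4}$$
where
$$
\begin{aligned}
P_{00}&=p(a)p(z)\,\Lambda_0p_Lp_R,\\
P_{10}&=p(a)p(z)\,(-2\Lambda_0\dot p_L+\Lambda_1p_L^2)\,p_R,\\
P_{01}&=p(a)p(z)\,p_L\,(2\Lambda_0\dot p_R+\Lambda_1p_R^2),\\
P_{11}&=p(a)p(z)\,(-4\Lambda_0\dot p_L\dot p_R-2\Lambda_1\dot p_Lp_R^2+2\Lambda_1p_L^2\dot p_R+\Lambda_2p_L^2p_R^2).
\end{aligned}
$$

*Step 2: an exact identity.* Let $P=p(a)^2p(z)^2\Lambda_0$. Replacing $(p_L,\dot p_L,p_R,\dot p_R)$ by $(p(a),p'(a),p(z),p'(z))$ turns $P_{ij}$ into $D_a^iD_z^jP$, as direct differentiation shows. Write $e_{ij}=P_{ij}-D_a^iD_z^jP$.

For $\chi\in C_c^\infty(0,1)$, the function $Q[\chi]=r^{-1}\int\chi((w-a)/r)q(w)\,dw$ is smooth on $a<z$. It satisfies
$$rD_aQ[\chi]=Q[((1-u)\chi)'],\qquad rD_zQ[\chi]=-Q[(u\chi)'].$$
Put $G=r^5Q[\varphi]$. Since $D_ar=D_zr=1$, these rules give
$$D_a^{1-i}D_z^{1-j}G=r^{3+i+j}Q[\varphi_{ij}].$$
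In particular, $G$ and these derivatives vanish on the diagonal $a=z$. By (A4) and the product rule,
$$
ET_\tau[\varphi]=\iint D_aD_z(PG)+\sum_{i,j}\iint e_{ij}\,D_a^{1-i}D_z^{1-j}G.\tag{A5}
$$
The first integral equals $(PG)(0,1)=\omega\int\varphi q$, where $\omega=p(0)^2p(1)^2$. The unknown composition thus enters the leading term only through $q$ and the scalar $\omega$.

*Step 3: the remainder.* Consider a derivative of order $n$ in $(a,z)$ of $p(a+rv)$. It is $p^{(n)}(a+rv)$ times a polynomial in $v$. At $v=0$ it equals the corresponding derivative of $p(a)$. By (A1), for $n\le2$, the derivatives of order $n$ of $p_L-p(a)$ are $O(\tau^{t-n})$. For $n\le1$, those of $\dot p_L-p'(a)$ are $O(\tau^{t-1-n})$. The same bounds hold at the right end.

In each term of $P_{ij}$, the index of $\Lambda$ plus the number of dotted factors is $i+j$. Derivatives of order $n$ of $\Lambda_k$ are $O(m^{k+n})$, and $m\le1/\tau$. The product rule therefore shows that $e_{ij}$ and its derivatives up to order $2-i-j$ are $O(\tau^{t-2})$, uniformly on the triangle.

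For any sufficiently differentiable $e$, integration by parts gives
$$
\begin{aligned}
\iint eD_aG&=\int(eG)(0,z)\,dz-\iint GD_ae,\\
\iint eD_zG&=\int(eG)(a,1)\,da-\iint GD_ze,\\
\iint eD_aD_zG&=(eG)(0,1)-\int(GD_ze)(0,z)\,dz-\int(GD_ae)(a,1)\,da+\iint GD_aD_ze.
\end{aligned}
$$
The sum in (A5) is therefore $\int G\,d\mu_\tau$ for a signed measure $\mu_\tau$ on the closed triangle. This measure does not depend on $\varphi$, and its total variation is at most $C\tau^{t-2}$. Consequently
$$ET_\tau[\varphi]=\int\varphi\Psi_\tau,\qquad \Psi_\tau(u)=\omega q(u)+\int r^5q(a+ru)\,d\mu_\tau(a,z).$$
Since $r\le1$,
$$\|\Psi_\tau-\omega q\|_s\le C\tau^{t-2}\|q\|_s.\tag{A6}$$

Apply (A1) and (A6) to each level of (5), and telescope:
$$
\Big|E\sum_ic_i\xi_i-\omega q(x)\Big|\le C\|q\|_s\Big\{\sum_{l=0}^Lh_l^s2^{-(t-2)l}+\tau_L^{t-2}\Big\}.
$$
The sum is $O(h^s)$ because $\nu s<t-2$. The definition of $L$ gives $2^{-L}\le2(mh)^{1/\nu}$. Hence
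$$\tau_L^{t-2}\le C(mh)^{(t-2)/\nu}m^{-(t-2)}\le C(mh)^sm^{-s}=Ch^s.$$

*Step 4: the second moment.* For $n\le m-2$,
$$\iint p(a)p(z)\Delta^{m-n-2}=\frac1{(m-n)(m-n-1)}.$$
The counting argument used for (A3) therefore bounds the expected sum of any $\Phi\ge0$ over $n$ distinct interior points by $(m)_nM^n\int\Phi$. For $n>m-2$ the sum is empty. So Lemma A.1 applies to the interior $u_i$.

Take $\varphi=K_{h_l}(x-\cdot)$ and a term $S[\varphi_{ij};\chi_1,\dots,\chi_k]$ of (4). The sum of the absolute values of its coefficients has second moment at most
$$Cm^{-10}\Big(m\int\varphi_{ij}^2\Big)\prod_{n=1}^k\Big(m\int\chi_n^2\Big).$$
The first bracket is at most $Cm^{6-2i-2j}(mh_l)^{-5}$. The factors involving $\alpha$ or $\alpha'$ contribute at most $Cm^{2+2i}(m\tau)^{-3}$. Those involving $\gamma$ or $\gamma'$ contribute at most $Cm^{2+2j}(m\tau)^{-3}$. The whole bound is thus $C(mh_l)^{-5}(m\tau)^{-6}$.

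Minkowski's inequality now gives
$$
\Big\{E\Big(\sum_i|c_i|\Big)^2\Big\}^{1/2}\le C(mh)^{-5/2}\sum_{l\ge0}2^{(3-5\nu/2)l}\le C(mh)^{-5/2},
$$
because $\nu>6/5$. ■

**Proof of Theorem 3.1:** Let $\theta=(f(x),\beta^{\mathrm T})^{\mathrm T}$ and
$$A=B^{-1}\sum_b\{p_b(0)p_b(1)\}^dp_b(x)\Gamma_b(x).$$
Since $p_b\le M$, Assumption 3.4 shows that the smallest eigenvalue of $A$ is at least $M^{-3}$. By Assumption 3.1,
$$
E_b(\tilde Z\tilde Z^{\mathrm T}-\tilde\Sigma\mid W)=\Gamma_b(W),\qquad E_b(\tilde ZY\mid W)=\Gamma_b(W)(f(W),\beta^{\mathrm T})^{\mathrm T}.
$$
Let $\xi$ be any entry of $\tilde Z\tilde Z^{\mathrm T}-\tilde\Sigma$ or $\tilde ZY$. Then $\|q\|_s\le C$ and $E_b(\xi^2\mid W)\le C$. Conditioning on the $W_i$ gives $E(\sum c_i\xi_i)^2\le CE(\sum|c_i|)^2$. Lemma A.2 and the independence of batches yield
$$
E\|\hat A-A\|^2+E|\hat y-A\theta|^2\le C\Big\{h^{2s}+\frac1{B(mh)^{2d+1}\ell_d(h)}\Big\}.\tag{A7}
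$$

When $\|\hat A-A\|\le M^{-3}/2$, the estimation error is at most $2M^3|\hat y-\hat A\theta|$. Otherwise it is at most $4M$, and Markov's inequality bounds the probability of that event. The risk is therefore also bounded by a multiple of the right side of (A7).

If $\kappa\ge1$, the theorem follows from (A2). If $\kappa<1$, splitting preserves all assumptions and retains at least $N/2$ subjects. The bound becomes $C\{(m')^{-2s}+m'/N\}\le CN^{-2s/(2s+1)}$. ■

In the lower bounds we take $\beta=0$, and we take $X\sim N(0,I)$, $U\sim N(0,\Sigma)$ and $\epsilon\sim N(0,1)$ independent of one another and of $W$. Then $Z$ carries no information and is omitted. Put $x_*=\min\{x,1-x\}$.

Within a batch let $a=\min_iW_i$. Let $r$ be the range of the $W_i$ if $d=2$ and $m\ge2$, and let $r=1$ otherwise. Put $u_i=(W_i-a)/r$. We call the vectors $(u_i,Y_i)_{i\le m}$ from all batches the *reduced data*.

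**Lemma A.3:** *Let $d\in\{1,2\}$. Consider two priors on $(f,p_1,\dots,p_B)$ under which $f(x)$ takes two fixed values a distance $\delta$ apart. Let $D$ be the total variation distance between the two laws of the reduced data. The priors can be extended to the batch effects so that every estimator has average Bayes risk at least $\delta^2(1-D)/4$, up to an arbitrarily small error.*

**Proof:** Independently in each batch, let $V_i=\psi+\sigma W_i$ with $\psi$ uniform on $[0,ne^n]$. Take $\sigma=1$ if $d=1$. If $d=2$, take $\log\sigma$ uniform on $[0,n]$ and independent of $\psi$. Then
$$V_i=(\psi+\sigma a)+\sigma r\,u_i.$$
Given the subjects, the law of $(\psi+\sigma a,\sigma r)$ is within $\min\{1,(1+|\log r|)/n\}$ of that of $(\psi,\sigma)$ in total variation. As $n\to\infty$, dominated convergence shows that the data are within $o(1)$ of $(\psi+\sigma u_i,Y_i)$. The latter is the same randomization of the reduced data under both priors.

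The two laws $P_0,P_1$ of the data are thus at distance at most $D+o(1)$. The two squared losses sum to at least $\delta^2/2$. So the average risk is at least $(\delta^2/4)\int\min(dP_0,dP_1)$. ■

**Proof of Theorem 3.2:** Without batch effects, the model contains Gaussian regression with uniform design on a Hölder ball. Its pointwise minimax squared risk is at least $cN^{-2s/(2s+1)}$ [20, Chapter 2]. This settles the case $\kappa<1$.

Let $\kappa\ge1$, take $h$ from (6), and let every $p_b$ be uniform. Choose $\Omega\in C_c^\infty(-x_*/2,x_*/2)$ with $|\Omega''|\le1$ and $\Omega''(0)\ne0$. We compare the curves $\pm f$, where
$$f(w)=\delta\,\Omega''((w-x)/h),\qquad \delta=c_0h^s,$$
and $c_0\le1$ is small. Both curves satisfy Assumption 3.2. They are supported in
$$J=[x-x_*h/2,\;x+x_*h/2]\subset[x_*/2,\;1-x_*/2].$$
Since $s\ge1$, we have $m\delta^2\le1$.

In one batch, given $u$, the densities of $Y$ relative to $N(0,I)$ are
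$$
L_\pm(y)=E\Big[\exp\Big\{\pm\sum_if(W_i)y_i-\tfrac12\sum_if(W_i)^2\Big\}\,\Big|\,u\Big].
$$
They satisfy $L_++L_-\ge2e^{-1/2}>1$. Let $W'$ be a conditionally independent copy of $W$ given $u$, and put $S=\sum_if(W_i)f(W_i')$. Then $|S|\le1$. Integrating over a standard normal $y$ and over $u$, the squared Hellinger distance for one batch satisfies
$$H^2\le E(L_+-L_-)^2=4E\sinh S\le4ES+4E|S|^3.$$
The number of $W_i$ in $J$ is binomial with mean at most $mh\le1$. Therefore
$$E|S|^3\le5\delta^6mh\le5\delta^2(mh)^5.$$
It remains to show that
$$ES=\sum_iE\big[E\{f(W_i)\mid u\}^2\big]\le C\delta^2(mh)^{2d+1}\ell_d(h).\tag{A8}$$

*The case $d=1$.* Put $\zeta=1-\max_iu_i$. Given $u$, the minimum $a$ is uniform on $[0,\zeta]$. Hence
$$
E\{f(W_i)\mid u\}=\frac{\delta h}{\zeta}\Big\{\Omega'\Big(\frac{u_i+\zeta-x}h\Big)-\Omega'\Big(\frac{u_i-x}h\Big)\Big\}.
$$
This is at most $C\delta\min(1,h/\zeta)$ in absolute value. It vanishes unless $u_i$ or $u_i+\zeta$ lies in $J$. Let $n_J$ count the indices for which that happens.

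Apart from an atom at zero, $u_i$ has density $(m-1)\int_0^{1-u}(1-a)^{m-2}da\le1$. By symmetry the same holds for $1-u_i-\zeta$. So $En_J\le2mh$, and the event $\zeta\ge x_*/2$ contributes at most $C\delta^2mh^3$ to (A8).

If $\zeta<x_*/2$, the two extreme subjects are not counted in $n_J$. Given $\zeta$, the other $u_i$ are uniform on $[0,1-\zeta]$, so $E(n_J\mid\zeta)\le Cmh$. The density of $\zeta$ is $m(m-1)\zeta(1-\zeta)^{m-2}\le m^2\zeta$. Splitting the range of $\zeta$ at $h$ and $1/m$ gives
$$E\min(1,h^2/\zeta^2)\le C(mh)^2\ell_1(h).$$
This proves (A8) for $d=1$.

*The case $d=2$.* Now $(a,r)$ is independent of $u$, with density $m(m-1)r^{m-2}$ on $\{a,r\ge0,\ a+r\le1\}$. The interior $u_i$ are uniform on $[0,1]$. For $w\le u_i$,
$$
P(W_i\le w\mid u)=\int_0^{w/u_i}m(m-1)r^{m-2}(w-ru_i)\,dr=w^m/u_i^{m-1}.
$$
The conditional density of $W_i$ is therefore $m(w/u_i)^{m-1}$ below $u_i$. By symmetry it is $m\{(1-w)/(1-u_i)\}^{m-1}$ above $u_i$.

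This density is continuous. If $u_i\in J$, its derivative has a jump of size at most $Cm^2$ at $u_i$. Elsewhere in $J$, its second derivative is at most $Cm^3e^{-(m-1)|u_i-w|}$. Integrating by parts twice and using $mh\le1$, we get
$$
|E\{f(W_i)\mid u\}|\le C\delta h^2\big\{m^2\mathbf 1(u_i\in J)+hm^3e^{-(m-1)|u_i-x|}\big\}.
$$
Square this, take expectations, and sum over the $m-2$ interior and two extreme subjects. The result is at most $C\delta^2\{(mh)^5+(mh)^6\}$, which proves (A8) for $d=2$.

By (A2) and (A8), $BH^2\le Cc_0^2$. For small $c_0$, the two laws of the reduced data are at total variation distance at most $1/2$. Lemma A.3 gives $R_d\ge ch^{2s}\ge c'\rho_d$. ■

**Proof of Corollary 3.1:** The ratio of the second term of $\rho_d$ to the first depends only on $\kappa=B/m^{2s}$. It is bounded when $\kappa$ is bounded, and it tends to infinity with $\kappa$. ■

**Proof of Theorem 3.3:** The idea is to imitate every batch that has a subject near $x$ by batches that have none.

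*Step 1: two curves.* For a small $\delta>0$, put
$$I_0=[0,\delta],\qquad I_x=[x-\delta,x+\delta],\qquad I_1=[1-\delta,1].$$
Let $p^*$ be a density on $[0,1]$ that is positive at $0$, $x$ and $1$. We take it to be the restriction of a smooth function on $\mathbb R$ supported in the open $\delta$-neighbourhoods of these three points. Define the maps
$$
S_\lambda^\pm(w)=w\pm\lambda\quad(d=1),\qquad S_\lambda^-(w)=(1-\lambda)w,\quad S_\lambda^+(w)=w+\lambda(1-w)\quad(d=2).
$$
Put $\lambda_0=x_*/8$ and $\lambda_1=x_*/4$. For $v=0,1$, let
$$J_v=\{S^\pm_\lambda(w):w\in I_x,\ |\lambda-\lambda_v|\le\delta\},$$
including both signs. Let $J_*=[0,x_*/3]\cup[1-x_*/3,1]$.

For small $\delta$, the compact sets $I_x,J_0,J_1,J_*$ are disjoint. Also, every image of $I_0\cup I_1$ under these maps that lies in $[0,1]$ lies in $J_*$. Write $J=J_0\cup J_1\cup J_*$. Choose smooth $f_0,f_1$ that agree on a neighbourhood of $J$ and satisfy
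$$f_v=0\ \text{ on }J_*\cup J_0,\qquad f_v=1\ \text{ on }J_1,\qquad f_v=v\ \text{ on }I_x.$$

*Step 2: moving a batch.* Let $\mu$ be the restriction of $(p^*)^{\otimes m}$ to configurations with at least one point in $I_x$. Let $n_0$ and $n_1$ count the points in $I_0$ and $I_1$. Since $m\le2d$, we have $n_0+n_1\le2d-1$. Select a map as follows.

- For $d=1$, use $S^-_\lambda$ if $n_0=0$. Otherwise use $S^+_\lambda$; in that case $n_0=1$ and $n_1=0$.
- For $d=2$, use $S^-_\lambda$ if $n_1\le1$. Otherwise use $S^+_\lambda$; in that case $n_0\le1$.

Draw $\lambda$ from a smooth density supported in $(\lambda_v-\delta,\lambda_v+\delta)$, and apply the selected map to all points. Call the resulting measure $\mu_v$. It is symmetric, is carried by $J^m$, and has the same mass as $\mu$. The move preserves $u$. Moreover, $f_v$ at each original point equals the common value of $f_0$ and $f_1$ at its image.

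The density of $\mu_v$ on $[0,1]^m$ is the restriction of a smooth compactly supported function on $\mathbb R^m$. To see this, fix the allocation of the points to $I_0,I_x,I_1$, and suppose that $S^-_\lambda$ is used. The density at $y$ is an integral over $\lambda$ of a smooth function of $(y,\lambda)$, subject to the constraints $(S^-_\lambda)^{-1}(y_i)\in[0,1]$.

The lower constraints hold automatically on the cube. An upper constraint matters only for a point allocated to $I_1$, and there is at most one such point. It becomes the limit of integration $\lambda\le1-y_i$, which preserves smoothness. The case of $S^+_\lambda$ is the mirror image.

*Step 3: writing the moved batches as mixtures.* Let $D$ be the density of $\mu_1-\mu_0$. Choose a smooth $\chi:[0,1]\to[0,1]$ that equals one on $J$ and zero wherever $f_0\ne f_1$. Then $D=D\chi^{\otimes m}$.

Expand the smooth extension of $D$ in a real Fourier series on a large torus. Its coefficients decay faster than any power. We may therefore rescale each trigonometric factor $\phi$ to have $\|\phi\|_t\le1$ and keep the coefficients absolutely summable. Now use $\chi\phi=\chi(2+\phi)-2\chi$. This expresses $D$ as an absolutely summable combination of products $G_1\otimes\dots\otimes G_m$ with $\chi\le G_i\le3\chi$ and $\|G_i\|_t\le C$.

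Since $D$ is symmetric, we may symmetrize each product and apply the polarization identity
$$
\sum_{\sigma}G_{\sigma(1)}\otimes\dots\otimes G_{\sigma(m)}=\sum_{\emptyset\ne A\subset\{1,\dots,m\}}(-1)^{m-|A|}\Big(\sum_{i\in A}G_i\Big)^{\otimes m},
$$
where $\sigma$ runs over all permutations. After normalizing each $\sum_{i\in A}G_i$ to a density, we obtain
$$\mu_1-\mu_0=\int p^{\otimes m}d\pi_+(p)-\int p^{\otimes m}d\pi_-(p).\tag{A9}$$
Here $\pi_\pm$ are finite positive measures on countably many densities. These densities have uniformly bounded $\|\cdot\|_t$-norm and vanish wherever $f_0\ne f_1$. Since $\int D=0$, the measures $\pi_\pm$ have the same mass, say $c_*$.

*Step 4: two indistinguishable studies.* Under the first prior, the curve is $f_0$ and the compositions are drawn independently from $(\delta_{p^*}+\pi_+)/(1+c_*)$, where $\delta_{p^*}$ is the point mass at $p^*$. Under the second, the curve is $f_1$ and they are drawn from $(\delta_{p^*}+\pi_-)/(1+c_*)$.

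Let $\mathcal L_v$ denote the image of a measure under $W\mapsto(u,f_v(W_1),\dots,f_v(W_m))$. On measures carried by $\{f_0=f_1\}^m$ the two images agree, and we write $\mathcal L$. Configurations from $(p^*)^{\otimes m}$ with no point in $I_x$ are of this kind. By Step 2,
$$
\mathcal L_1\{(p^*)^{\otimes m}\}-\mathcal L_0\{(p^*)^{\otimes m}\}=\mathcal L_1(\mu)-\mathcal L_0(\mu)=\mathcal L(\mu_1)-\mathcal L(\mu_0).
$$
Combining this with (A9) shows that the two priors give the same law to $(u,f(W_1),\dots,f(W_m))$. They therefore give the same law to the reduced data. Since $f_0(x)=0$ and $f_1(x)=1$, Lemma A.3 bounds the average Bayes risk below by $1/4$, up to an arbitrarily small error.

For large $M$, Assumptions 3.1–3.3 hold under both priors. Assumption 3.4 holds whenever the fraction of batches with composition $p^*$ is at least $1/\{2(1+c_*)\}$. This event has probability tending to one as $B\to\infty$. Clipping an estimator to $[0,1]$ cannot increase its loss under these priors, and it bounds the loss by one. The exceptional draws therefore contribute $o(1)$ to the Bayes risk, and the theorem follows. ■

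**Proof of Theorem 3.4:** Let $T(w)=w+w(1-w)/2$. This is an increasing bijection of $[0,1]$ with $1/2\le T'\le3/2$. Compare two models:

- In the first, $p_b=1$, $g_b=0$ and $f(w)=w$.
- In the second, $p_b=T'$, $g_b(w)=w(1-w)/2$ and $f=T$.

Both satisfy Assumptions 3.1–3.4 for large $M$. In both, the $V_{bi}$ are independent and uniform on $[0,1]$, and $Y_{bi}=V_{bi}+\epsilon_{bi}$. The data thus have the same law, while the values of $f(x)$ differ by $x(1-x)/2$. The larger of the two risks is at least one quarter of the square of this difference. ■
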